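\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{\textbf{Definition}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{theorem}{\textbf{Theorem}}

\title{\LARGE \bf A Sum-of-Squares Proof for the Load-Side Cournot Game\\ in Two-Stage Settlement Electricity Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
You, Gayme and Mallada found the unique Nash equilibrium of a game in which inelastic loads divide their nonnegative demands between a day-ahead and a real-time market, where prices are affine and the real-time price is the steeper one.
This note gives a simpler proof of their theorem by adding up what each load would save if it moved halfway to its equilibrium bid.
The total is a sum of squares, so the proof needs no optimality conditions and no separate treatment of binding constraints.
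It also covers their game with virtual bidders.
\end{abstract}

\section{Introduction}

Wholesale electricity is commonly traded twice: in a day-ahead market, and again in a real-time market shortly before delivery.
A load with fixed consumption can therefore still choose how much to buy at each stage.
If the load is large, its choice moves both prices, as well as their difference, known as the \emph{spread}.

You, Gayme and Mallada \cite{YGM} model the resulting competition as a Cournot game among loads that face truthful generators.
Their main result \cite[Theorem 3]{YGM} is that the game has exactly one Nash equilibrium, given in closed form.
The equilibrium spread is negative, and it shrinks when \emph{virtual bidders}, traders with no physical demand, enter the market.
Later studies add strategic generators and market power mitigation policies \cite{YFGM,BCYM1,BCYM2}.

The main difficulty in the theorem is that day-ahead purchases must be nonnegative, so that solving the first-order equations does not prove uniqueness.
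In \cite{YGM}, a separate lemma excludes equilibria on the boundary.
The general methods for Cournot games \cite{SY,Rosen,MS} can handle the boundary too, by means of optimality conditions for constrained problems.

In this note, we obtain the theorem directly from the definition of equilibrium.
We keep the setting of \cite{YGM}: affine prices, a steeper price in real time, and any number of loads with arbitrary nonnegative demands.
The proof rests on three observations.
\emph{First}, if $x_l$ is the deviation of load $l$ from its claimed equilibrium bid, then that load in effect minimizes $x_l\sum_k x_k$.
\emph{Second}, this quantity is $x_l^2$ when no other load deviates, which gives existence.
\emph{Third}, the savings available to the loads from halving their own deviations add up to $\frac14\sum_l x_l^2+\frac12(\sum_l x_l)^2$, which gives uniqueness.
Adding up unilateral savings is a classical idea of Nikaid\^o and Isoda \cite{NI}, and the third step is a finite-step form of Rosen's uniqueness argument \cite{Rosen}.

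Section~\ref{sec:model} recalls the market model and Section~\ref{sec:load} contains the proofs.
Section~\ref{sec:compare} compares the argument with earlier ones, and Section~\ref{sec:conclusion} closes with its scope.

\section{Electricity Market Model}\label{sec:model}

\subsection{Two-Stage Settlement}

The model is that of \cite{YGM}.
A total demand $d>0$ is split as $d=d^{DA}+d^{RT}$ between the day-ahead and real-time markets, which clear at the prices
\begin{equation}\label{eq:prices}
\lambda^{DA}=\alpha^{DA}d^{DA}+\beta^{DA},\qquad
\lambda^{RT}=\lambda^{DA}+\alpha^{RT}d^{RT},
\end{equation}
with constants $\alpha^{RT}>\alpha^{DA}>0$ and $\beta^{DA}\in\mathbb{R}$.

\begin{remark}
These prices arise from truthful generators whose output limits do not bind.
A generator with marginal cost $\alpha_i g+\beta_i$ at output $g$, where $\alpha_i>0$, supplies $(p-\beta_i)/\alpha_i$ at price $p$.
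Hence $1/\alpha^{DA}$ is the sum of $1/\alpha_i$ over all generators, while $1/\alpha^{RT}$ is the sum over the smaller group that is fast enough to adjust in real time.
As in \cite{YGM}, the game below is defined by \eqref{eq:prices} for all bids, and the generators play no further part.
\end{remark}

\subsection{Expenditure of a Load}

Set
\[
\rho:=\alpha^{DA}/\alpha^{RT}\in(0,1),\qquad \lambda:=\alpha^{DA}d+\beta^{DA}.
\]
The constant $\lambda$ is the price that results if all demand clears day-ahead, and $\lambda^{DA}=\lambda-\rho\,\alpha^{RT}d^{RT}$.
A load $l$ that splits its demand as $d_l=d_l^{DA}+d_l^{RT}$ therefore pays
\begin{equation}\label{eq:cost}
\begin{aligned}
c_l&:=\lambda^{DA}d_l^{DA}+\lambda^{RT}d_l^{RT}
=\lambda^{DA}d_l+\alpha^{RT}d^{RT}d_l^{RT}\\
&\phantom{:}=\lambda d_l+\alpha^{RT}d^{RT}\left(d_l^{RT}-\rho d_l\right).
\end{aligned}
\end{equation}

\section{Strategic Loads}\label{sec:load}

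\subsection{Single Load}

The case of one load illustrates the cancellation used in the general proof.
Put $s=\rho d/2$ and write $d^{RT}=s+x$.
Then \eqref{eq:cost} becomes
\[
\lambda d+\alpha^{RT}(x+s)(x-s)=\lambda d+\alpha^{RT}(x^2-s^2).
\]
No term linear in $x$ remains.
The unique optimum is thus $d^{RT}=\rho d/2$, which leaves a positive day-ahead purchase.
This is \cite[Theorem 2]{YGM}.

\subsection{Load-Side Cournot Competition}

Now let $\mathcal{L}:=\{1,\dots,L\}$ be a set of loads with demands $d_l\ge0$ and total demand $d=\sum_l d_l>0$.
The prices \eqref{eq:prices} are evaluated at $d^{DA}=\sum_l d_l^{DA}$ and $d^{RT}=\sum_l d_l^{RT}$.

\medskip
\noindent\textbf{Load-side Cournot game} \cite{YGM}\\
\emph{Players}: the loads $l\in\mathcal{L}$;\\
\emph{Strategies}: bids $(d_l^{DA},d_l^{RT})$ with $d_l^{DA}\ge0$ and $d_l^{DA}+d_l^{RT}=d_l$;\\
\emph{Costs}: the payments $c_l$ in \eqref{eq:cost}.
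\medskip

\begin{definition}
A profile of feasible bids is a Nash equilibrium if no load can lower its cost by switching to another feasible bid while the other bids stay fixed.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\alpha^{RT}>\alpha^{DA}>0$, $d_l\ge0$ for all $l$, and $d>0$.
The load-side Cournot game has exactly one Nash equilibrium, namely
\begin{equation}\label{eq:eq}
d_l^{DA*}=(1-\rho)d_l+s,\qquad d_l^{RT*}=\rho d_l-s,\qquad\text{where } s:=\frac{\rho d}{L+1}.
\end{equation}
\end{theorem}

Since $\rho d_l-s=\frac{L\rho}{L+1}d_l-\frac{\rho}{L+1}\sum_{k\ne l}d_k$, this is the statement of \cite[Theorem 3]{YGM}.

\begin{proof}
The bids \eqref{eq:eq} are feasible because $d_l^{DA*}>0$, and their real-time total is $\rho d-Ls=s$.
Describe an arbitrary profile by its deviations $x_l:=d_l^{RT}-d_l^{RT*}$, and let $y_l:=\sum_{k\ne l}x_k$.
By \eqref{eq:cost},
\begin{equation}\label{eq:centered}
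\frac{c_l-\lambda d_l}{\alpha^{RT}}=(s+x_l+y_l)(x_l-s)=x_l(x_l+y_l)-s(s+y_l).
\end{equation}
Load $l$ has no influence on the last term, so it minimizes $x_l(x_l+y_l)$.

\emph{Existence.}
If the other loads bid as in \eqref{eq:eq}, then $y_l=0$ and load $l$ minimizes $x_l^2$.
Hence $x_l=0$ is optimal.

\emph{Uniqueness.}
Take any equilibrium and let $X:=\sum_k x_k=x_l+y_l$.
Load $l$ may replace $x_l$ by $x_l/2$, since the midpoint of two feasible bids is feasible.
This cannot lower its cost, so
\begin{equation}\label{eq:half}
0\ \ge\ x_l(x_l+y_l)-\frac{x_l}{2}\left(\frac{x_l}{2}+y_l\right)=\frac{x_l^2}{4}+\frac{x_lX}{2}.
\end{equation}
Summing over $l$ gives $0\ge\frac14\sum_l x_l^2+\frac12X^2$, so every $x_l$ is zero.
\end{proof}

Substituting the real-time total $s$ into \eqref{eq:prices} gives the market outcome \cite[Corollary 1]{YGM}:

\begin{corollary}\label{cor:totals}
At the equilibrium of Theorem~\ref{thm:main},
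\[
d^{DA*}=\left(1-\frac{\rho}{L+1}\right)d,\qquad
d^{RT*}=\frac{\rho d}{L+1},\qquad
\lambda^{DA}-\lambda^{RT}=-\frac{\alpha^{DA}d}{L+1}<0.
\]
\end{corollary}

\begin{remark}\label{rmk:convex}
The proof uses only two facts about the set of bids open to a load: it is convex, and it contains the bid \eqref{eq:eq}.
The conclusion therefore persists if $d_l^{DA}\ge0$ is replaced by $d_l^{DA}\in I_l$, for any intervals $I_l$ that contain $d_l^{DA*}$.
The absence of equilibria with $d_l^{DA}=0$, which \cite[Lemma 1]{YGM} establishes as a preliminary step, is here a consequence of the theorem.
\end{remark}

\begin{remark}
Formula \eqref{eq:eq} need not be guessed.
If deviations are measured from arbitrary real-time bids $r_l$ with total $R$, then load $l$ minimizes $x_l(x_l+y_l)+(R+r_l-\rho d_l)x_l$.
The extra terms vanish exactly when $r_l=\rho d_l-R$ for all $l$, and summing these equations gives $R=s$.
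\end{remark}

\subsection{Virtual Bidding}

Add $V$ virtual bidders to the game.
Each is a player $v$ with demand $d_v=0$ and cost \eqref{eq:cost}, whose bids count toward $d^{DA}$ and $d^{RT}$.
It may be restricted to decrement bids, $d_v^{DA}\ge0$, or it may be allowed bids of either sign.
The next statement contains \cite[Theorem 4]{YGM}.

\begin{theorem}\label{thm:virtual}
Under the assumptions of Theorem~\ref{thm:main}, and with either rule for virtual bids, the game with $V$ virtual bidders has exactly one Nash equilibrium.
With $s_V:=\rho d/(L+V+1)$, it is
\[
d_l^{DA*}=(1-\rho)d_l+s_V,\qquad d_l^{RT*}=\rho d_l-s_V,\qquad d_v^{DA*}=-d_v^{RT*}=s_V
\]
for every load $l$ and every virtual bidder $v$.
Its spread is $-\alpha^{DA}d/(L+V+1)$, which tends to zero as $V\to\infty$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} and Corollary~\ref{cor:totals} allow zero demands, so they apply to the $L+V$ players.
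Remark~\ref{rmk:convex}, with $I_v=\mathbb{R}$, covers bids of either sign.
\end{proof}

\section{Comparison with Earlier Proofs}\label{sec:compare}

\subsection{Proofs by Optimality Conditions}

Each of the following approaches starts, as ours does, by expanding the cost of a load.
We compare the work that remains after that step.

The proof in \cite{YGM} first supposes that some loads buy nothing day-ahead.
It writes first-order inequalities for those loads and first-order equations for the rest, solves for the total purchase of the second group, and derives a contradiction.
It then solves a second linear system, for all $L$ loads, and uses strict convexity to identify the solution as the equilibrium.
A load allocation of the same form as \eqref{eq:eq} appears in \cite[Theorem 7]{BCYM2}, but bids there are unrestricted in sign, so the boundary question does not arise.

The method of Szidarovszky and Yakowitz \cite{SY} gives the shortest alternative that we know.
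Applied to this game, it uses convexity and the first-order conditions, in an interior case and a boundary case, to characterize equilibria by
$d_l^{RT}=\min\{d_l,\ \rho d_l-d^{RT}\}$.
Summation gives a piecewise linear equation for $d^{RT}$.
One then shows by monotonicity that it has at most one root, and checks that $s$ is a root by identifying the active branch of each minimum.

Rosen's method \cite{Rosen} first converts equilibrium into first-order conditions for constrained problems, and then uses strict monotonicity of the vector of marginal costs.
The potential method \cite{MS} constructs a potential function and proves that it is strictly convex.
It must also show that a point which is optimal in each coordinate separately is a global minimizer, which is done through differentiability and first-order conditions.

All of these proofs pass through a characterization of optimal bids, and the proof of Theorem~\ref{thm:main} removes that stage.
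It tests one explicit alternative bid per load, by the same calculation whether or not the constraint binds.
Beyond the identities in \eqref{eq:centered} and \eqref{eq:half}, it uses only that midpoints are feasible and that squares are nonnegative.

\subsection{Related Ideas}

The sum of the players' unilateral savings is the function introduced in \cite{NI}.
Moving each player toward a known equilibrium and summing the effects underlies, in infinitesimal form, Rosen's argument and the uniqueness theorems for correlated equilibria of Neyman \cite{Neyman} and Ui \cite{Ui}.
Liu \cite{Liu} proved uniqueness of the correlated equilibrium for the standard linear Cournot oligopoly.
Discarding a term that a player cannot influence, so that a chosen action has zero cost, is also a known device; see \cite{SW} for a recent use.
The contribution of this note is the observation that, after the centering \eqref{eq:centered}, the fixed step $1/2$ settles the constrained game of \cite{YGM} without any of that general theory.

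\section{Concluding Remarks}\label{sec:conclusion}

Once bids are measured from the profile \eqref{eq:eq}, every load has the same objective up to terms it cannot influence, whatever its demand.
Existence of the equilibrium then follows from a single square, and uniqueness from a sum of squares, with or without virtual bidders.

The cancellation in \eqref{eq:centered} depends on the affine prices \eqref{eq:prices}.
Like the theorem of \cite{YGM}, our argument does not address binding generator limits or strategic generation.

\begin{thebibliography}{99}

\bibitem{YGM}
P.~You, D.~F. Gayme, and E.~Mallada, ``The role of strategic load participants in two-stage settlement electricity markets,'' arXiv:1903.08341, 2019.

\bibitem{YFGM}
P.~You, M.~A. Fernandez, D.~F. Gayme, and E.~Mallada, ``Mixed supply function and quantity bidding in two-stage settlement markets,'' preprint, 2026.

\bibitem{BCYM1}
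R.~K. Bansal, Y.~Chen, P.~You, and E.~Mallada, ``Market power mitigation in two-stage electricity markets with supply function and quantity bidding,'' arXiv:2301.04267, 2023.

\bibitem{BCYM2}
R.~K. Bansal, Y.~Chen, P.~You, and E.~Mallada, ``Intercept function and quantity bidding in two-stage electricity market with market power mitigation,'' arXiv:2308.05570, 2023.

\bibitem{SY}
F.~Szidarovszky and S.~Yakowitz, ``A new proof of the existence and uniqueness of the Cournot equilibrium,'' \emph{International Economic Review}, vol.~18, no.~3, pp.~787--789, 1977.

\bibitem{Rosen}
J.~B. Rosen, ``Existence and uniqueness of equilibrium points for concave $n$-person games,'' \emph{Econometrica}, vol.~33, no.~3, pp.~520--534, 1965.

\bibitem{MS}
D.~Monderer and L.~S. Shapley, ``Potential games,'' \emph{Games and Economic Behavior}, vol.~14, no.~1, pp.~124--143, 1996.

\bibitem{NI}
H.~Nikaid\^o and K.~Isoda, ``Note on non-cooperative convex games,'' \emph{Pacific Journal of Mathematics}, vol.~5, pp.~807--815, 1955.

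\bibitem{Neyman}
A.~Neyman, ``Correlated equilibrium and potential games,'' \emph{International Journal of Game Theory}, vol.~26, pp.~223--227, 1997.

\bibitem{Ui}
T.~Ui, ``Correlated equilibrium and concave games,'' \emph{International Journal of Game Theory}, vol.~37, pp.~1--13, 2008.

\bibitem{Liu}
L.~Liu, ``Correlated equilibrium of Cournot oligopoly competition,'' \emph{Journal of Economic Theory}, vol.~68, pp.~544--548, 1996.

\bibitem{SW}
F.~Sandomirskiy and B.~Wincelberg, ``Delegation in strategic environments and equilibrium uniqueness,'' arXiv:2602.21470, 2026.

\end{thebibliography}

\end{document}
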